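# A Gradient-like Method with Optimal Oracle Complexity for K-convex Variable Order Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of steepest descent and projected gradient methods for variable order problems assumes that all ordering cones lie in one pointed cone. For $K$-convex objectives, we remove this assumption and determine the cost of doing so. We consider $m\ge2$ continuously differentiable objectives with bounded Jacobian on a compact convex set. The order is known to the algorithm, has closed graph, and takes pointed convex cones with nonempty interior as values. For fixed $m$, we present a method that finds a weak $\varepsilon$-solution with $O(\varepsilon^{-(m+3)/2})$ evaluations of the objective and its Jacobian, independently of the order and of the number of variables. We prove a matching lower bound for all randomized algorithms, using an order that depends on $\varepsilon$ and a number of variables polynomial in $1/\varepsilon$.

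**Keywords** gradient-like method · $K$-convexity · oracle complexity · variable order · vector optimization

**Mathematics Subject Classification (2020)** 90C29 · 90C60 · 65K05

## 1 Introduction

In a variable order problem, each point $x$ carries its own cone $K(x)$, which decides whether another value of the objective $F$ is better than $F(x)$; see [1, 2]. The resulting preference need not be transitive, so a sequence of improvements may return to its starting point.

Bello Cruz and Bouza Allende [3] extended the steepest descent method to this setting. They also introduced the corresponding notion of convexity, called $K$-convexity. Their work was followed by subgradient methods for variable inequalities [4], a Newton-like method for strongly convex objectives [5] and an inexact projected gradient method [6].

The convergence theorems of [3, 6] exclude cycles by assuming that all the cones $K(x)$ lie in one pointed cone. For $K$-convex objectives this assumption removes the essential difficulty. It provides a fixed weighted sum that is convex and whose minimizers solve the problem, so $O(\varepsilon^{-2})$ evaluations suffice. Without it, there may be no convex weighted sum at all; see Remark 2.1. It is then unclear whether $K$-convexity retains the main algorithmic property of convexity, namely a complexity that does not depend on the number of variables.

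In this work we show that it does, and we find the exact rate. For a fixed number $m\ge2$ of objectives with bounded Jacobian on a compact convex set, the worst-case number of evaluations of $(F,\nabla F)$ needed to find a weak $\varepsilon$-solution is

$$\Theta\big(\varepsilon^{-(m+3)/2}\big).$$

The worst case is taken over all dimensions and all closed orders with pointed solid values. The order is known to the algorithm, and its evaluations are not counted. The upper bound is Theorem 5.1 and the lower bound is Theorem 6.1. Thus, dropping the common cone multiplies the classical complexity $\varepsilon^{-2}$ of Nemirovski and Yudin [7] by the order $\varepsilon^{-(m-1)/2}$. As far as we know, no dimension-free complexity bound was available for this class.

The method is not a descent method. It runs many projected gradient sequences, each responsible for a cell of weights, and combines them through a fixed point problem in $\mathbb R^m$. This mechanism comes from deterministic calibration [8] and from the reduction of swap regret to external regret [9]. The sequences are weighted like the specialists of [10]. The factor $\varepsilon^{-(m-1)/2}$ is that of Dudley's approximation of convex bodies [11]. Fishelson et al. [12] combined such approximations with swap regret and obtained the same total exponent, up to logarithms, as an upper bound for games with known $m$-dimensional action sets. Here the relevant body is unknown, and a single point must be returned. This also separates our result from the no-regret approach to performative stability [13], which returns mixtures of points.

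The lower bound draws on the hard functions of [7], local smoothing [14], random rotations [15], the long paths of [16] and the oscillating valley of Nesterov's Chebyshev–Rosenbrock function [17]. The new point is to realize these ingredients within a $K$-convex problem whose order is known, in such a way that their costs multiply.

Section 2 fixes the setting. In Section 3 we prove a covering result for the set of weights. The algorithm is presented in Section 4 and analyzed in Section 5. Section 6 contains the lower bound.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for closed balls, $\mathbb S$ for the unit sphere of $\mathbb R^m$ and $t_+=\max\{t,0\}$. The projection onto $X$ is $P_X$, and the support function of $Z$ is $\sigma_Z$. Throughout, $m\ge2$ is fixed. The letters $C$ and $c$ denote positive constants that depend only on $m$ and may change from line to line.

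We study the problem

$$K-\min F(x),\qquad x\in X. \tag{1}$$

Following [3], $F$ is *$K$-convex* on $X$ if, for all $x,u\in X$ and $t\in[0,1]$,

$$tF(x)+(1-t)F(u)-F(tx+(1-t)u)\in K(tx+(1-t)u).$$

Our standing hypotheses are the following.

**(H1)** $X\subset\mathbb R^n$ is compact and convex, with $0\in X\subset B(0,1)$. The mapping $K:X\rightrightarrows\mathbb R^m$ has closed graph, and each $K(x)$ is a closed, convex and pointed cone with nonempty interior.

**(H2)** $F$ is continuously differentiable near $X$ and $K$-convex on $X$, and $\|\nabla F\|\le1$ on $X$.

The bounds by $1$ are a normalization. If $X$ lies in a ball of radius $R$ centered at one of its points and $\|\nabla F\|\le M$, then $\varepsilon$ should be replaced by $\varepsilon/(MR)$ in our estimates.

A point $x\in X$ is a *minimizer* if no $u\in X$ satisfies $F(x)-F(u)\in K(x)\setminus\{0\}$. It is a *weak solution* if no $u\in X$ satisfies $F(x)-F(u)\in\operatorname{int}K(x)$. Let $K^*(x)$ be the dual cone of $K(x)$, let $G(x):=K^*(x)\cap\mathbb S$, and define

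$$\Gamma(x):=\max_{u\in X}\ \min_{w\in G(x)}\langle w,F(x)-F(u)\rangle .$$

**Definition 2.1** *A point $x\in X$ is a weak $\varepsilon$-solution if $\Gamma(x)\le\varepsilon$. Equivalently, no $u\in X$ satisfies $B(F(x)-F(u),\varepsilon)\subset\operatorname{int}K(x)$.*

For $\varepsilon=0$ we recover the weak solutions. An algorithm knows $X$ and $K$, and learns about $F$ only by calling an oracle that returns $F(x)$ and $\nabla F(x)$ at a chosen $x\in X$. We count these calls.

**Proposition 2.1** *Under (H1), a continuously differentiable function $F$ is $K$-convex on $X$ if and only if*

$$F(u)-F(x)-\nabla F(x)(u-x)\in K(x)\quad\text{for all }x,u\in X. \tag{2}$$

*Proof* See Propositions 3.3 and 3.4 of [3]. The proofs of these two implications use only segments joining points of $X$. □

**Remark 2.1** *Suppose that all the cones $K(x)$ lie in a closed, convex and pointed cone $\mathcal K$. Any unit vector $w\in\mathcal K^*$ belongs to every $G(x)$. Hence $\langle w,F\rangle$ is convex, and its $\varepsilon$-minimizers are weak $\varepsilon$-solutions.*

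*In contrast, take $F(x)=(\cos x,\sin x)$ on $[-2,2]$ and $K(x)=\{-aF(x)+bF'(x):|b|\le3a\}$. Then (2) holds, because $|t-\sin t|\le3(1-\cos t)$ for $|t|\le4$. Yet no nonzero weighted sum of the components of $F$ is convex.*

**Proposition 2.2** *Under (H1), there is a Lipschitz map $w:X\to\mathbb S$ such that $\langle w(x),y\rangle>0$ for all $x\in X$ and $y\in K(x)\setminus\{0\}$.*

*Proof* Since $K(x)$ is closed and pointed, some vector $w_x$ is positive on $K(x)\cap\mathbb S$. By the closedness of the graph and the compactness of $\mathbb S$, it is also positive on $K(x')\cap\mathbb S$ for all $x'$ near $x$. Combine finitely many such vectors by a Lipschitz partition of unity on $X$. The resulting map does not vanish, because $K(x)\ne\{0\}$, so it can be normalized. □

We fix such a map $w$ from now on. We also need two facts on self-concordant functions from [18, Chapter 2]. In the first one, $\Psi$ is the conjugate of the universal barrier of $Z$.

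**Theorem 2.1** *(i) There is $\nu$, depending only on $m$, with the following property. For every compact convex $Z\subset\mathbb R^m$ with nonempty interior, there is a self-concordant $C^3$ convex function $\Psi:\mathbb R^m\to\mathbb R$ such that, for all $\zeta$,*

$$\nabla\Psi(\zeta)\in Z,\qquad \sigma_Z(\zeta)-\langle\zeta,\nabla\Psi(\zeta)\rangle\le\nu,\qquad\langle\zeta,\nabla^2\Psi(\zeta)\zeta\rangle\le\nu .$$

*(ii) Let $\Phi$ be self-concordant on $\mathbb R^m$ and put $\|a\|_v^2:=\langle a,\nabla^2\Phi(v)a\rangle$. If $\|v'-v\|_v\le1/2$, then $\frac12\|a\|_v\le\|a\|_{v'}\le2\|a\|_v$ for all $a$.*

## 3 Covering the Set of Weights

The method needs cells of weights on each of which a single point nearly minimizes all the weighted sums. The appropriate shapes depend on the unknown function $F$. We therefore introduce one family of cells that contains an economical covering for every possible $F$.

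Fix $h\in(0,1/2]$. For a matrix $A$, let $|A|$ be the sum of the absolute values of its entries.

**Definition 3.1** *For $i=(A,\ell)\in\mathbb Z^{m\times m}\times\mathbb Z^m$, put $A_i:=A$ and*

$$\chi_i(v):=\big(1-\|Av/h-\ell\|_\infty\big)_+,\qquad\lambda_i^0:=2^{-|A|}.$$

*Let $\mathcal I$ be the set of all $i$ such that $|A_i|\le h^{-m}$ and $\chi_i$ is not identically zero on $\mathbb S$.*

**Proposition 3.1** *The set $\mathcal I$ has at most $h^{-C}$ elements, and $\sum_{i\in\mathcal I}\lambda_i^0\le Ch^{1-m}$.*

*Proof* Fix $A$. The sphere is covered by at most $C((1+|A|)/h)^{m-1}$ sets of diameter at most $h/(1+|A|)$. On each of them, at most $4^m$ of the functions $\chi_{(A,\ell)}$ are not identically zero. Now sum over $A$, using $\sum_A2^{-|A|}(1+|A|)^{m-1}<\infty$ for the second claim. □

**Proposition 3.2** *There are $h_0\in(0,1/2]$ and $C_0>0$, depending only on $m$, with the following property. Let $h\le h_0$, and let $Y\subset\mathbb R^m$ be a nonempty compact convex subset of a ball of radius $1$. Then there are $\mathcal J\subset\mathcal I$ and points $y_i\in Y$, $i\in\mathcal J$, such that:*

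*(i) $\sum_{i\in\mathcal J}\chi_i(v)\ge1/2$ for all $v\in\mathbb S$;*

*(ii) $\langle v,y_i-y\rangle\le C_0h^2$ whenever $i\in\mathcal J$, $y\in Y$, $v\in\mathbb S$ and $\chi_i(v)>0$;*

*(iii) $\sum_{i\in\mathcal J}(1+|A_i|)\le C_0h^{1-m}$.*

*Proof* After a translation, $Y\subset B(0,1)$. Apply Theorem 2.1(i) to $Z:=-Y+B(0,h^2)\subset B(0,2)$, and set

$$\Phi(v):=\Psi(v/h^2)+\frac{\|v\|^2}{2h^2},\qquad y(v):=\nabla\Psi(v/h^2),\qquad P(v):=h^2\nabla\Phi(v)=y(v)+v .$$

The function $\Phi$ is self-concordant, the map $P$ is injective, and

$$y(v)\in Z,\qquad\sigma_Z(v)-\langle v,y(v)\rangle\le\nu h^2. \tag{3}$$

Write $\nabla P(v)=S(v)^2$ with $S(v)$ symmetric and $S(v)\succeq\mathrm{Id}$. Then $\|a\|_v=\|S(v)a\|/h$. Let $E(v,r):=\{v':\|v'-v\|_v\le r\}$.

*Step 1: a packing.* Choose a maximal family of points $v_j\in\mathbb S$ for which the ellipsoids $E_j:=E(v_j,1/20)$ are disjoint. The family is finite, because $S$ is bounded on $\mathbb S$. Put $S_j:=S(v_j)$.

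For every $v\in\mathbb S$, the set $E(v,1/20)$ meets some $E_j$ at a point $v'$. Two applications of Theorem 2.1(ii) give

$$\|v-v_j\|_{v_j}\le4\|v-v'\|_v+\tfrac1{20}\le\tfrac14 .$$

Hence the sets $E(v_j,1/4)$ cover $\mathbb S$.

*Step 2: a volume estimate.* Let $v\in E_j$, so that $|\|v\|-1|\le h/20$. By (3), for $h$ small,

$$1-h<\|v\|-\frac{\nu h^2}{\|v\|}\le\frac{\langle v,P(v)\rangle-\sigma_Z(v)}{\|v\|}\le\operatorname{dist}(P(v),Z)\le\|v\|\le1+h .$$

Thus the disjoint sets $P(E_j)$ lie in $(Z+B(0,1+h))\setminus(Z+B(0,1-h))$. By Steiner's formula, this shell has volume at most $Ch$.

On the other hand, $\operatorname{vol}E_j=ch^m/\det S_j$, and $\det\nabla P\ge4^{-m}(\det S_j)^2$ on $E_j$ by Theorem 2.1(ii). Hence $\operatorname{vol}P(E_j)\ge ch^m\det S_j$. Since $1\le\|S_j\|\le\det S_j$, we obtain

$$\sum_j\|S_j\|\le Ch^{1-m}. \tag{4}$$

*Step 3: one point for each ellipsoid.* Let $v\in\mathbb S\cap E(v_j,1/2)$, and put $a:=(v-v_j)/h^2$ and $\zeta_t:=v_j/h^2+ta$. Theorem 2.1(ii) gives $\langle a,\nabla^2\Psi(\zeta_t)a\rangle\le1$ for $t\in[0,1]$. By the Cauchy–Schwarz inequality and Theorem 2.1(i),

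$$h^{-2}\langle v,y(v)-y(v_j)\rangle=\int_0^1\langle\zeta_t+(1-t)a,\nabla^2\Psi(\zeta_t)a\rangle\,dt\le\sqrt\nu+1 .$$

Choose $\bar y_j\in Y$ with $\|\bar y_j+y(v_j)\|\le h^2$. Using (3) and $-Y\subset Z$, we get

$$\langle v,\bar y_j-y\rangle\le(\nu+\sqrt\nu+2)h^2\quad\text{for all }y\in Y. \tag{5}$$

*Step 4: rounding.* Round the entries of $10mS_j$ to obtain an integer matrix $\bar A_j$ with $\|\bar A_j-10mS_j\|\le m/2$. Then, for all $a$,

$$9m\|a\|_{v_j}\le\|\bar A_ja\|/h\le11m\|a\|_{v_j}. \tag{6}$$

By (4), $|\bar A_j|\le C\|S_j\|\le h^{-m}$ for $h$ small.

For each $j$, put into $\mathcal J$ all $i=(\bar A_j,\ell)$ such that $\chi_i$ is positive somewhere on $\mathbb S\cap E(v_j,1/4)$, and set $y_i:=\bar y_j$. If an index arises from several $j$, use any one of them.

Taking for $\ell$ a nearest lattice point to $\bar A_jv/h$ proves (i). By the right inequality in (6), each $j$ contributes at most $C$ indices, so (4) gives (iii). By the left inequality in (6), two points at which $\chi_i>0$ are at $\|\cdot\|_{v_j}$-distance at most $2\sqrt m/(9m)\le1/4$. Hence $\{\chi_i>0\}\subset E(v_j,1/2)$, and (5) gives (ii). □

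## 4 A Gradient-like Method

For each $i\in\mathcal I$, the algorithm keeps a point $z_i^k\in X$ and a mass $\lambda_i^k>0$. They define a proposal for every weight $v\in\mathbb S$:

$$\xi^k(v):=\frac{\sum_{i\in\mathcal I}\lambda_i^k\chi_i(v)z_i^k}{h^2+\sum_{i\in\mathcal I}\lambda_i^k\chi_i(v)}. \tag{7}$$

This point belongs to $X$, because $0\in X$. The objective is evaluated at a proposal whose own weight nearly agrees with the weight that produced it.

**Algorithm A**

**Initialization:** Take $h\in(0,h_0]$ and $T:=\lceil h^{-m-3}\rceil$. For $i\in\mathcal I$, set $z_i^0:=0$ and take $\lambda_i^0$ as in Definition 3.1.

**Iterative step** ($k=0,\dots,T-1$)**:** Find $v^k\in\mathbb S$ such that

$$\|w(\xi^k(v^k))-v^k\|\le h^2. \tag{8}$$

Set $x^k:=\xi^k(v^k)$ and $w^k:=w(x^k)$. Call the oracle at $x^k$ and set $g^k:=\nabla F(x^k)^Tw^k$. For $i\in\mathcal I$, with $\tau_i^k:=h^2\chi_i(v^k)$, set

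$$z_i^{k+1}:=P_X(z_i^k-\tau_i^kg^k),\qquad\lambda_i^{k+1}:=\lambda_i^k\big(1+\tau_i^k\langle g^k,x^k-z_i^k\rangle\big).$$

**Output:** Define

$$\mathcal M:=\{(u,y)\in X\times B(F(0),1):\ \langle w^k,y-F(x^k)\rangle\ge\langle g^k,u-x^k\rangle\ \text{ for all }k<T\},$$

$$\Delta_k:=\max_{(u,y)\in\mathcal M}\langle w^k,F(x^k)-y\rangle .$$

Return an iterate $\hat x=x^k$ for which $\Delta_k$ is smallest.

Since $x^0=0$, the value $F(0)$ is available, and exactly $T$ oracle calls are made.

**Proposition 4.1** *Under (H1) and (H2), Algorithm A is well defined. The set $\mathcal M$ contains the graph of $F$ over $X$, and*

$$\sum_{i\in\mathcal I}\lambda_i^k\le Ch^{1-m}+kh^4\qquad(0\le k\le T). \tag{9}$$

*Proof* We have $\|g^k\|\le1$, so $|\tau_i^k\langle g^k,x^k-z_i^k\rangle|\le2h^2\le1/2$ and the masses stay positive. By Brouwer's theorem, the continuous map $\xi^k\circ w:X\to X$ has a fixed point $\bar x$. The vector $v^k=w(\bar x)$ makes the left side of (8) vanish. The claim on $\mathcal M$ follows from (2), since $w^k\in K^*(x^k)$ and $\|F(u)-F(0)\|\le1$ on $X$.

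Finally, (7) gives $\sum_i\lambda_i^k\chi_i(v^k)(x^k-z_i^k)=-h^2x^k$. Therefore

$$\sum_i\lambda_i^{k+1}-\sum_i\lambda_i^k=-h^4\langle g^k,x^k\rangle\le h^4,$$

and (9) follows from Proposition 3.1. □

**Remark 4.1** *The subproblem (8) does not involve the oracle and can be solved by a finite search. Indeed, (7) and (9) show that $\xi^k$ is Lipschitz with constant at most $Ch^{-2m-2}$. If $w$ is $\Lambda$-Lipschitz, then every net of $\mathbb S$ with mesh $h^2/(1+C\Lambda h^{-2m-2})$ contains a solution of (8).*

*For fixed $m$, the iterations therefore use a number of evaluations of $w$, projections and vector operations that is polynomial in $1/h$ and $\Lambda$, and independent of $n$. The output step consists of $T$ convex programs.*

## 5 Convergence of the Method

We first show that each index $i$ makes progress towards any fixed comparison point, at a rate governed by the common iterate $x^k$.

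**Lemma 5.1** *For $u\in X$ and $i\in\mathcal I$, let $V_i^k(u):=\ln\lambda_i^k-\frac12\|z_i^k-u\|^2$. Then*

$$V_i^{k+1}(u)-V_i^k(u)\ge h^2\chi_i(v^k)\big(\langle g^k,x^k-u\rangle-5h^2\big).$$

*Proof* Write $\tau=\tau_i^k$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\ln\lambda_i^{k+1}-\ln\lambda_i^k\ge\tau\langle g^k,x^k-z_i^k\rangle-4\tau^2 .$$

Since the projection is nonexpansive,

$$\tfrac12\|z_i^k-u\|^2-\tfrac12\|z_i^{k+1}-u\|^2\ge\tau\langle g^k,z_i^k-u\rangle-\tfrac12\tau^2 .$$

Add the two inequalities and use $\tau\le h^2$. □

**Theorem 5.1** *Assume (H1) and (H2). The output of Algorithm A satisfies*

$$\Gamma(\hat x)\le\max_{u\in X}\langle w(\hat x),F(\hat x)-F(u)\rangle\le Ch^2 .$$

*Consequently, for every $\varepsilon\in(0,1]$, a weak $\varepsilon$-solution of Problem (1) is found with at most $C\varepsilon^{-(m+3)/2}$ oracle calls, where $C$ depends only on $m$.*

*Proof* The first inequality holds because $w(\hat x)\in G(\hat x)$. By Proposition 4.1, the middle term is at most $\Delta:=\min_k\Delta_k$. It remains to bound $\Delta$.

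Let $Y$ be the projection of $\mathcal M$ onto $\mathbb R^m$. Take $\mathcal J$ and the points $y_i$ from Proposition 3.2, and choose $u_i$ with $(u_i,y_i)\in\mathcal M$. These objects depend on the whole run. This causes no difficulty, because Lemma 5.1 holds for all $i$ and $u$.

Suppose that $i\in\mathcal J$ and $\chi_i(v^k)>0$. By Proposition 3.2(ii), (8) and $\operatorname{diam}Y\le2$,

$$\langle w^k,y_i-y\rangle\le(C_0+2)h^2\quad\text{for all }y\in Y.$$

The definitions of $\mathcal M$ and $\Delta_k$ then give

$$\langle g^k,x^k-u_i\rangle\ge\langle w^k,F(x^k)-y_i\rangle\ge\Delta-(C_0+2)h^2 .$$

Put $C_1:=C_0+7$. We may assume that $\Delta>C_1h^2$. Summing Lemma 5.1 over $i\in\mathcal J$ and $k<T$, and using Proposition 3.2(i), we obtain

$$\sum_{i\in\mathcal J}\big(V_i^T(u_i)-V_i^0(u_i)\big)\ge\tfrac12Th^2(\Delta-C_1h^2).$$

On the other hand, $V_i^T(u_i)\le\ln\lambda_i^T\le\lambda_i^T$ and $-V_i^0(u_i)\le|A_i|+1/2$. By (9) and Proposition 3.2(iii), the same sum is at most $Th^4+Ch^{1-m}$. Hence

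$$\Delta\le(C_1+2)h^2+\frac{2Ch^{-m-1}}{T}\le(C_1+2+2C)h^2 .$$

The last claim follows by taking $h=c\sqrt\varepsilon$ with $c$ small. □

**Corollary 5.1** *(i) Assume (H1) and (H2), and run Algorithm A for a sequence of values of $h$ tending to $0$. Then every accumulation point of the outputs is a minimizer of Problem (1).*

*(ii) Suppose that $K$ has closed graph on $\mathbb R^n$, with values as in (H1), and that $F$ is continuously differentiable and $K$-convex on $\mathbb R^n$. Suppose also that, for some $R>0$, $F(x)-F(0)\in K(x)\setminus\{0\}$ whenever $\|x\|=R$. Then the accumulation points obtained for $X=B(0,R)$, after normalization, are minimizers on $\mathbb R^n$.*

*Proof* (i) By Theorem 5.1 and continuity, an accumulation point $x^*$ minimizes $\langle w(x^*),F\rangle$ on $X$. The vector $w(x^*)$ is positive on $K(x^*)\setminus\{0\}$, so $x^*$ is a minimizer.

(ii) By (i) and the hypothesis, $\|x^*\|<R$. Hence $\nabla F(x^*)^Tw(x^*)=0$. By (2), which now holds on $\mathbb R^n$, the point $x^*$ minimizes $\langle w(x^*),F\rangle$ on $\mathbb R^n$. □

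## 6 Optimality of the Method

**Theorem 6.1** *For every $m\ge2$ there are $c,C,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, there are $n\le\varepsilon^{-C}$ and an order $K$ on $X=B(0,1)\subset\mathbb R^n$ such that:*

*(i) (H1) holds, and $G$ is $C$-Lipschitz for the Hausdorff distance;*

*(ii) for every randomized algorithm that makes at most $c\,\varepsilon^{-(m+3)/2}$ oracle calls, there is a $C^\infty$ function $F$ satisfying (H2) for which the output is a weak $\varepsilon$-solution with probability at most $1/4$.*

The proof forces the algorithm along a path of about $N^{m-1}$ cells of weights, where $N$ is of order $\varepsilon^{-1/2}$. Each cell hides a family of directions, which can only be discovered one at a time. About $N^4$ of them are needed before anything is revealed about the next cell.

### 6.1 The instances

Put $d:=m-1$, $\delta:=10^{-5}2^{-d}$ and $R^2:=9d+17\cdot2^d$. For an integer $N\ge R$, let

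$$h:=\frac1{100N},\qquad I:=32\cdot4^dN^4,\qquad\gamma:=\frac4{\sqrt I},\qquad\rho:=\frac{\delta\min\{\delta,\gamma\}}{32I}.$$

We work on $X=B(0,R)\subset\mathbb R^d\times\mathbb R^D$ and normalize at the end. The dimension $D$ will be chosen later. Write $x=(\omega,z)$ and define

$$p(x):=\omega+h(\|z\|^2,0,\dots,0),\qquad b(p):=p-(0,\cos\pi Np_1,\dots,\cos\pi Np_{d-1}).$$

Since $2hR\le1$, the map $p(\cdot)$ is $2$-Lipschitz on $X$ and $\|p(x)\|\le R$ there. For a small $\theta\in(0,1]$, the order is

$$K(x):=\{(y,t)\in\mathbb R^d\times\mathbb R:\ \langle p(x),y\rangle+t\ge\theta\|y\|\}.$$

These cones are closed, convex, pointed and solid, and $K$ has closed graph. With $W(p):=(p,1)$, the set $G(x)$ consists of the vectors $W(p)/\|W(p)\|$ with $\|p-p(x)\|\le\theta$. Hence $G$ is $2$-Lipschitz.

We fix the following $C^\infty$ functions, which depend only on $m$.

- $\alpha:\mathbb R^d\to[0,1]$ is supported in $[-1,1]^d$, and $\sum_{j\in\mathbb Z^d}\alpha(\cdot-j)=1$.
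- $\beta:\mathbb R^d\to[0,1]$ is supported in $[-2,2]^d$ and equals $1$ on $[-1,1]^d$.
- $\psi(s):=\sqrt{1+\|s\|^2}-1$ for $s\in\mathbb R^d$.
- $\varphi$ and $q$ are the convolutions of $t_+$ and of $\min\{(t-2\delta)_+^2,1\}$, respectively, with an even smooth probability density supported in $[-\delta,\delta]$.

The function $\varphi$ is convex and vanishes on $(-\infty,-\delta]$, with $0\le\varphi'\le1$ and $t_+\le\varphi(t)\le t_++\delta$. The function $q$ is nondecreasing and vanishes on $(-\infty,\delta]$, with $q\le1$, $q''\le2$ and $q(1)\ge1-6\delta$. In particular, $q(t)\le t^2$ and $0\le q'(t)\le2|t|$.

Let $J:=\{j\in\mathbb Z^d:\|hj\|_\infty\le R+1\}$, and put $\alpha_j(p):=\alpha(p/h-j)$ and $\beta_j(p):=\beta(p/h-j)$. At any point, at most $2^d$ of the $\alpha_j$ and at most $4^d$ of the $\beta_j$ are nonzero. Moreover, $\sum_{j\in J}\alpha_j=1$ on $B(0,R)$.

The hidden data are an orthonormal family $\mathbf e=(e_{j,i})$ in $\mathbb R^D$, with $j\in J$ and $0\le i\le I$. Put

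$$v_{j,0}:=\langle e_{j,0},z\rangle/\delta,\qquad v_{j,i}:=\langle e_{j,i},z\rangle/\gamma\quad(i\ge1),\qquad Q_j(z):=\gamma^2\sum_{i=1}^Iq(v_{j,i}),$$

$$H_0(z):=\max\Big\{0,\ \max_{j\in J,\,1\le i\le I}\Big(v_{j,0}-v_{j,i}-\frac i{8I}\Big)\Big\}.$$

Let $H$ be the convolution of $H_0$ with a radial smooth probability density supported in $B(0,\rho)$. It is convex and $(1/\delta+1/\gamma)$-Lipschitz, and $H_0\le H\le H_0+\delta$. Define

$$\mu(x,p):=\psi\Big(\frac{\omega-p}h+b(p)\Big)+\Big(\|z\|^2-\sum_j\beta_j(p)Q_j(z)\Big),$$

$$f(x,p):=80\mu(x,p)+\sum_j\alpha_j(p)\,\varphi\big(1-v_{j,0}-80\mu(x,p)\big)+H(z)+\frac{\delta\|x\|^2}{R^2}.$$

Both summands of $\mu$ are nonnegative and convex in $x$. For the second, this follows from $q(t)\le t^2$, $q''\le2$ and orthonormality. The function $(s,t)\mapsto s+\varphi(t-s)$ is convex and nondecreasing in $s$. Hence, for $\|p\|\le R$, the function $f(\cdot,p)-\delta\|\cdot\|^2/R^2$ is convex.

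Next we bound derivatives on $X\times B(0,R)$. We have $0\le Q_j\le16$ and $\|\nabla Q_j\|\le2R$, and the first two derivatives of $\psi$ are bounded. Derivatives of order $r\le2$ of $\alpha_j$, $\beta_j$ and $b$ are $O(h^{-r})$, for $r\geq 1$. So the first derivatives of $\mu$ are $O(h^{-1})$, while $\nabla^2_{pp}\mu$ and $\nabla^2_{xp}\mu$ are $O(h^{-2})$. The terms $\varphi(1-v_{j,0}-80\mu)$ are bounded by $C$, because $\mu\ge0$. Finally, $H$ does not depend on $p$, and $1/\gamma\le Ch^{-2}$. The chain rule gives

$$\|\nabla_xf\|+\|\nabla^2_{pp}f\|+\|\nabla^2_{xp}f\|\le Ch^{-2}, \tag{10}$$

uniformly in $D$ and $\mathbf e$. We can therefore choose $C_*$, depending only on $m$, such that

$$L(x,p):=h^2f(x,p)-C_*\|p\|^2$$

satisfies $-C\,\mathrm{Id}\preceq\nabla^2_{pp}L\preceq0$ on $X\times B(0,R)$. The objective is

$$F(x):=\big(U(x),\ L(x,p(x))-\langle p(x),U(x)\rangle\big),\qquad U(x):=\nabla_pL(x,p(x)).$$

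**Lemma 6.1** *The function $F$ is $C^\infty$, and $\|\nabla F\|\le C$ on $X$. For $u\in X$ and $\|p\|\le R$,*

$$L(u,p)\le\langle W(p),F(u)\rangle\le L(u,p)+C\|p-p(u)\|^2. \tag{11}$$

*If $\theta$ is small enough in terms of $m$, $N$ and $D$, then $F$ is $K$-convex on $X$ for every $\mathbf e$.*

*Proof* We have $\langle W(p),F(u)\rangle=L(u,p(u))+\langle p-p(u),\nabla_pL(u,p(u))\rangle$. So (11) follows from the bounds on $\nabla^2_{pp}L$. Differentiating the definition of $F$ gives

$$\nabla F(x)^TW(p(x))=\nabla_xL(x,p(x)). \tag{12}$$

By (10), $\|\nabla U\|\le C$ and $\|\nabla_xL\|\le C$. Then (12) bounds the gradient of the last component of $F$ as well.

Let $(y,t):=F(u)-F(x)-\nabla F(x)(u-x)$ and $p:=p(x)$. By (11), (12) and the strong convexity of $L(\cdot,p)$,

$$\langle p,y\rangle+t\ge L(u,p)-L(x,p)-\langle\nabla_xL(x,p),u-x\rangle\ge h^2\delta R^{-2}\|u-x\|^2 .$$

The second derivatives of $U$ are jointly continuous in $(x,\mathbf e)$, which ranges over a compact set. So $\|y\|\le\Lambda_0\|u-x\|^2$ for some $\Lambda_0>0$ independent of $\mathbf e$. Thus (2) holds when $\theta\le h^2\delta/(R^2\Lambda_0)$. □

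### 6.2 Location of the approximate solutions

Define the tube

$$\mathcal T:=\{p\in\mathbb R^d:\ |p_{r+1}-\cos\pi Np_r|\le1/4\ \text{ for }1\le r<d\}.$$

For $p=p(x)$, the argument of $\psi$ in $\mu(x,p)$ is

$$\big(p_1-\|z\|^2,\ p_2-\cos\pi Np_1,\ \dots,\ p_d-\cos\pi Np_{d-1}\big).$$

Since $\psi(s)<1/40$ implies $\|s\|<1/4$, the inequality $\mu(x,p(x))<1/40$ implies, with $p=p(x)$,

$$p\in\mathcal T,\qquad|p_1-\|z\|^2|\le\tfrac14,\qquad\sum_j\beta_j(p)Q_j(z)>\|z\|^2-\tfrac1{40}. \tag{13}$$

**Lemma 6.2** *There is $c_0>0$, depending only on $m$, such that the following holds for $\theta\le c_0h^2$. If $x\in X$ and $\Gamma(x)\le c_0h^2$, then $\mu(x,p(x))<1/40$ and $p_1(x)>3$.*

*Proof* Suppose that the conclusion fails. Put $p:=p(x)$ and

$$\omega':=p-hb(p)=(1-h)p+h(0,\cos\pi Np_1,\dots,\cos\pi Np_{d-1}).$$

We first find $u=(\omega',z')\in X$ with

$$f(u,p)\le f(x,p)-1/4. \tag{14}$$

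Note that the $\psi$-term of $\mu(u,p)$ vanishes for every such $u$.

*Case 1:* $\mu(x,p)\ge1/40$. Then $f(x,p)\ge2$. Take $z'=0$. Since $\|p\|\le R$ and $\sqrt d\le R$, we have $u\in X$. Moreover, $\mu(u,p)=0$, so $f(u,p)\le1+3\delta$.

*Case 2:* $\mu(x,p)<1/40$ and $p_1\le3$. By (13), $\|z\|^2<4=\gamma^2I/4$. So for each $j$ there is $i\ge1$ with $v_{j,i}\le1/2$, and hence $H(z)\ge v_{j,0}-5/8$. Since $s+\varphi(t-s)\ge t$, it follows that

$$f(x,p)\ge\sum_j\alpha_j(p)\big(1-v_{j,0}+H(z)\big)\ge3/8 .$$

Take

$$z':=\sum_{j:\,\alpha_j(p)>0}\Big(\delta e_{j,0}+\gamma\sum_{i=1}^Ie_{j,i}\Big).$$

By (13), $\|\omega'\|^2\le9d$. Also $\|z'\|^2\le17\cdot2^d$, so $u\in X$. For the indices $j$ in the last sum, $\beta_j(p)=1$ and all the $v_{j,i}$ equal $1$ at $z'$. Therefore $H_0(z')=0$ and $\mu(u,p)\le2^d(\delta^2+96\delta)$. This gives $f(u,p)\le80\cdot97\cdot10^{-5}+3\delta<1/8$.

So (14) holds in both cases. Let $u_t:=x+t(u-x)$ for $t\in[0,1]$. Since $\|\omega'-\omega\|\le Ch$, we have $\|p(u_t)-p\|\le Cth$. By (11), (14) and the convexity of $L(\cdot,p)$,

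$$\langle W(p),F(x)-F(u_t)\rangle\ge th^2/4-Ct^2h^2 .$$

For a suitable $t$ depending only on $m$, the right side is at least $ch^2$. Replacing $p$ by any $p'$ with $\|p'-p\|\le\theta$ changes the left side by at most $C\theta$, and $\|W(p')\|\le R+2$. Hence $\Gamma(x)>c_0h^2$ if $c_0$ is small enough, a contradiction. □

Call $j,j'\in J$ *adjacent* if $\beta_j\beta_{j'}>0$ at some point of $\mathcal T$. Call $j$ *initial* if $\beta_j(p)>0$ for some $p\in\mathcal T$ with $p_1\le1$. Let $\operatorname{dep}(j)\in\{0,1,\dots,\infty\}$ be the distance from $j$ to the set of initial indices in this graph. It does not depend on $\mathbf e$.

**Lemma 6.3** *If $\beta_j(p)>0$ for some $p$ with $p_1>3$, then $\operatorname{dep}(j)\ge(N-1)^d$.*

*Proof* Suppose that $s:=\operatorname{dep}(j)$ is finite. A shortest path provides points $p^0,\dots,p^s\in\mathcal T$ with $p^0_1\le1$, $p^s_1\ge3-4h>2$ and $\|p^t-p^{t-1}\|_\infty\le4h$. Along the polygonal line through these points,

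$$|p_{r+1}-\cos\pi Np_r|\le\tfrac14+4h(1+\pi N)\le\tfrac12\qquad(1\le r<d).$$

Consider an arc of this line whose endpoints differ by at least $1$ in the coordinate $p_r$, with $r<d$. On this arc, $p_r$ passes in order through $N$ consecutive multiples of $1/N$. At these points $\cos\pi Np_r$ alternates between $1$ and $-1$. So the arc contains $N-1$ nonoverlapping subarcs whose endpoints differ by at least $1$ in $p_{r+1}$.

Starting from $r=1$, we find that the total variation of $p_d$ is at least $(N-1)^{d-1}$. It is also at most $4hs=s/(25N)$. □

### 6.3 Information returned by the oracle

Give the vector $e_{j,i}$ the *rank*

$$\operatorname{rk}(j,i):=N^4\operatorname{dep}(j)+i+1 .$$

For an integer $k\ge1$, call $x=(\omega,z)$ *$k$-blind* if $|\langle e_{j,i},z\rangle|<\rho$ whenever $\operatorname{rk}(j,i)\ge k$. Let $F^{[k]}$ be defined by the same formulas as $F$, with every vector of rank greater than $k$ replaced by $0$.

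**Lemma 6.4** *Let $x\in X$ be $k$-blind.*

*(i) If $\beta_j(p(x))>0$ for some $j$ with $N^4\operatorname{dep}(j)\ge k$, then $\mu(x,p(x))\ge1/40$.*

*(ii) $F=F^{[k]}$ in a neighborhood of $x$.*

*Proof* Put $p:=p(x)$. On a neighborhood of $B(z,\rho)$, the definition of $\rho$ gives

$$|v_{j,i}|<\frac{\delta}{16I}\quad\text{whenever }\operatorname{rk}(j,i)\ge k. \tag{15}$$

In particular, $q(v_{j,i})=0$ for these indices.

(i) Suppose that $\mu(x,p)<1/40$. By (13), $p\in\mathcal T$. Since $j$ is not initial, $p_1>1$. Then (13) gives $\sum_{j'}\beta_{j'}(p)Q_{j'}(z)>1/2$.

Every $j'$ with $\beta_{j'}(p)>0$ satisfies $\operatorname{dep}(j')\ge\operatorname{dep}(j)-1$. So $\operatorname{rk}(j',i)\ge k$ for $i\ge N^4$, and $Q_{j'}(z)\le\gamma^2N^4$. The sum is thus at most $4^d\gamma^2N^4=1/2$, a contradiction.

(ii) It suffices to show that the replacement does not change $f$ near $(x,p)$. By (15), it does not change the functions $Q_j$, and hence it does not change $\mu$.

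The term $\alpha_j\,\varphi(1-v_{j,0}-80\mu)$ can be affected only if $\operatorname{rk}(j,0)>k$, that is, $N^4\operatorname{dep}(j)\ge k$. If $\beta_j(p)=0$, then $\alpha_j$ vanishes near $p$. Otherwise $80\mu(x,p)\ge2$ by (i). The argument of $\varphi$ is then less than $-\delta$ near $(x,p)$, both before and after the replacement. In either case the term vanishes near $(x,p)$.

The affine piece $(j,i)$ of $H_0$ can be affected only if $\operatorname{rk}(j,i)>k$. If $\operatorname{rk}(j,0)\ge k$, this piece is negative by (15), before and after the replacement. Otherwise $\operatorname{rk}(j,i')=k$ for some $1\le i'<i$. The piece $(j,i')$ is unaffected, and by (15) it exceeds the piece $(j,i)$, before and after the replacement. Thus $H_0$ is unchanged on a neighborhood of $B(z,\rho)$, and $H$ is unchanged near $z$. □

*Proof of Theorem 6.1* Put $T:=N^4(N-1)^d$, $n_0:=(I+1)\,\#J$ and

$$D:=n_0+\lceil4Tn_0R^2/\rho^2\rceil .$$

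This dimension is bounded by a polynomial in $N$. Fix $\theta$ as required by Lemmas 6.1 and 6.2. The order is now fixed and does not depend on $\mathbf e$.

Consider an algorithm that makes fewer than $T$ calls. We may assume that it queries $x^1,\dots,x^{T-1}$ and returns $x^T$. Fix its random seed, and draw $\mathbf e$ uniformly among the orthonormal families.

Run the algorithm with its $k$-th call answered by $F^{[k]}$, and denote the resulting points by $\tilde x^k=(\tilde\omega^k,\tilde z^k)$. The point $\tilde x^k$ depends only on the vectors of rank less than $k$. Given these vectors, every other $e_{j,i}$ is uniform on the unit sphere of a subspace of dimension at least $D-n_0$. By Markov's inequality,

$$\Pr\big(|\langle e_{j,i},\tilde z^k\rangle|\ge\rho\big)\le\frac{R^2}{\rho^2(D-n_0)}\quad\text{whenever }\operatorname{rk}(j,i)\ge k .$$

By the union bound, with probability at least $3/4$ the point $\tilde x^k$ is $k$-blind for every $k\le T$. On this event, Lemma 6.4(ii) and induction show that this run coincides with the true run on $F$. In particular, $x^T$ is $T$-blind.

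Suppose that, on this event, $\Gamma(x^T)\le c_0h^2$. By Lemma 6.2, $\mu(x^T,p(x^T))<1/40$ and $p_1(x^T)>3$. Take $j$ with $\beta_j(p(x^T))>0$. Lemma 6.3 gives $N^4\operatorname{dep}(j)\ge T$, which contradicts Lemma 6.4(i). Averaging over the seed, we obtain a family $\mathbf e$ for which $\Pr(\Gamma(x^T)\le c_0h^2)\le1/4$.

Finally, replace $K(x)$ by $K(Rx)$ and $F(x)$ by $F(Rx)/(CR)$, with $C$ from Lemma 6.1. Then (H1) and (H2) hold on the unit ball, $G$ is $2R$-Lipschitz, and the threshold $c_0h^2$ becomes $c_1N^{-2}$, where $c_1$ depends only on $m$. Given a small $\varepsilon$, take the largest $N$ with $c_1N^{-2}\ge\varepsilon$. Then

$$T=N^4(N-1)^{m-1}>c\,\varepsilon^{-(m+3)/2},$$

which completes the proof. □

**Remark 6.1** *Lemma 6.4(ii) is an identity on a neighborhood of the query. So Theorem 6.1 remains true if the oracle returns the derivatives of $F$ of all orders.*

## 7 Concluding Remarks

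Theorems 5.1 and 6.1 determine, up to constants depending on $m$, the dimension-free oracle complexity of Problem (1) under (H1) and (H2). The $K$-convexity of [3] is enough to compute solutions, with no transitivity, common cone or convex scalarization. The price is an exponent that grows by $1/2$ with each objective.

The optimality of Algorithm A concerns evaluations of the objective. Its auxiliary work is polynomial for fixed $m$, but of high degree, and we make no claim of practical efficiency.

In the hard instances, the cones approach half-spaces as $\varepsilon\to0$, and the Lipschitz constant of the Jacobian is not bounded uniformly in $\varepsilon$. Better rates may therefore hold for uniformly pointed cones, or under a uniform bound on the second derivatives. We leave these two questions open.
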